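# A Law of the Iterated Logarithm for the Regret in Hard Partial-Monitoring Games

Claude

*Autonomous unpublished manuscript*

Hannan consistency is an almost sure property, but the known optimal rates for partial monitoring concern one horizon at a time. We determine the optimal almost sure rate in every finite game with deterministic feedback that is *hard*, that is, globally but not locally observable. The rate for the cumulative regret is $n^{2/3}(\ln\ln n)^{1/3}$. It is the same for external and internal regret, and for fixed outcome sequences and adaptive opponents.

If no three Pareto-optimal actions with distinct losses are ever optimal together, we also find the best constant for the external regret. It equals $(243/128)^{1/3}$ in the label-efficient game of Cesa-Bianchi, Lugosi, and Stoltz. Under a weaker regularity condition, the same formula gives the best constants for both regrets within a factor $2^{1/3}$. An example shows that it is not always exact in that case.

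*Key words:* Hannan consistency; partial monitoring; law of the iterated logarithm; internal regret

## 1. A motivating example.

A forecaster faces a binary sequence. In each round he either guesses the next bit or queries it. A wrong guess costs 1, a right guess costs 0, and he is not told which occurred. A query costs 1 and shows him the bit. His regret $R_n$ is his loss after $n$ rounds minus the loss of the better constant guess.

Cesa-Bianchi, Lugosi, and Stoltz [5] use this game to show that an expected regret of order $n^{2/3}$ can be unavoidable. They also attain this order, at any fixed confidence level, whenever Hannan consistency is possible. One may ask whether the upper bound can be strengthened to $R_n=O(n^{2/3})$ with probability one. We show that it cannot. The critical value of

$$\limsup_{n\to\infty}\frac{R_n}{n^{2/3}(\ln\ln n)^{1/3}}$$

in this game is $(243/128)^{1/3}\approx1.238$. Any larger value can be guaranteed almost surely against all opponents. Any smaller value is exceeded almost surely, whatever the forecaster, on some fixed sequence.

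A heuristic explains the order. With $m$ evenly spread queries, a bias $\sqrt{2\ln\ln n/m}$ in a sequence of signs goes unnoticed with probability about $1/\ln n$. Events of this probability occur at infinitely many scales. Balancing the cost of the queries against the cost of such a miss gives the constant $(27/16)^{1/3}$. The true constant is larger by a factor $(9/8)^{1/3}$, because the queries cannot be evenly spread for all horizons at once.

## 2. Main definitions.

We use the model of [5]. There are $N$ actions and $M$ outcomes, a known loss function $\ell$ with values in $[0,1]$, and a known feedback function $h$. In round $t$ the opponent chooses $y_t$ as a function of $I_1,\dots,I_{t-1}$. The forecaster draws $I_t$ from a distribution $p_t$ determined by his past actions and signals, and observes only $h(I_t,y_t)$. For a map $\Phi$ from actions to actions, let

$$R_n(\Phi)=\sum_{t=1}^n\big(\ell(I_t,y_t)-\ell(\Phi(I_t),y_t)\big).$$

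The *regret* $R_n$ is the maximum over constant maps. The *internal regret*, also called swap regret, is the maximum over all maps.

Put $\lambda_n=\ln\ln(n+15)$, $\varepsilon_n=(\lambda_n/n)^{1/3}$, and $r_n=n\varepsilon_n$. Then $\varepsilon_n$ decreases, and

$$\sum_{t\le n}\varepsilon_t\sim\tfrac32r_n,\qquad \varepsilon_n^2\sum_{t\le n}\frac1{\varepsilon_t}\sim\tfrac34r_n,\qquad \varepsilon_n^2r_n=\lambda_n.\tag{1}$$

Let $\Lambda$ be the infimum of the numbers $L$ such that some forecaster achieves $\limsup R_n/r_n\le L$ almost surely against every opponent. Define $\Lambda_{\rm obl}$ in the same way with fixed outcome sequences only, and $\Lambda_{\rm int}$ with the internal regret and all opponents. Clearly $\Lambda_{\rm obl}\le\Lambda\le\Lambda_{\rm int}$.

We extend $\ell$ bilinearly. For a distribution $\nu$ over outcomes, let $\Delta_a(\nu)=\ell(a,\nu)-\min_b\ell(b,\nu)$. The *cell* of $a$ is the set of $\nu$ with $\Delta_a(\nu)=0$. Let $P$ consist of the actions whose cells have nonempty interior in the simplex (the Pareto-optimal actions), keeping only one action for each loss row. The set $S(\nu)$ of actions of $P$ that are optimal at $\nu$ is never empty. Hence, in both regrets, we may assume that $\Phi$ takes values in $P$.

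A function of the outcome $y$ is *visible to $a$* if it depends only on $h(a,y)$. The game is *globally observable* if, for all $i,j\in P$, we can write $\ell(j,\cdot)-\ell(i,\cdot)=\sum_ag_a$ with $g_a$ visible to $a$. Such a game is *hard* if, for some $i,j\in P$ whose cells meet in dimension $M-2$, there is no such representation using only actions that are optimal on the whole intersection. The hard games are exactly those with minimax expected regret of order $n^{2/3}$ (Bartók et al. [2], Lattimore and Szepesvári [9]).

A game has *no triple ties* if $|S(\nu)|\le2$ for all $\nu$. This covers all games with two outcomes and all games with $|P|=2$. A game is *regular* if every $S(\nu)$ is contained in $S(\nu')$ for some $\nu'$ of full support.

An *estimator* for a distribution $q$ on $P$ is a family of functions $f_{i,a}$, $i\in P$, with $f_{i,a}$ visible to $a$, such that

$$\sum_af_{i,a}=\ell(q,\cdot)-\ell(i,\cdot),\qquad\sum_iq_if_{i,a}=0.$$

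Estimators exist in every globally observable game. Moreover, an estimator for $q$ yields one for any $q'$, namely

$$f'_{i,a}=f_{i,a}-\sum_jq'_jf_{j,a}.\tag{2}$$

For $q$ supported in $S(\nu)$, define

$$\Gamma(q,\nu)=\inf_f\sum_a\Big(\Delta_a(\nu)\sum_iq_i\,\mathbb E_\nu f_{i,a}^2\Big)^{1/2},$$

the infimum being over estimators for $q$. Let $\Gamma$ be the supremum over all such pairs $(q,\nu)$, and $\Gamma_\circ$ the supremum over those with $\nu$ of full support. Finally, let

$$\kappa=3\,(3\Gamma/4)^{2/3}.$$

**Theorem 2.1.** *Consider a hard game.*

(a) *We have $0<\Lambda_{\rm obl}\le\Lambda\le\Lambda_{\rm int}<\infty$.*

(b) *If the game is regular, then $\kappa\le\Lambda_{\rm obl}\le\Lambda\le\Lambda_{\rm int}\le2^{1/3}\kappa$.*

(c) *If the game has no triple ties, then $\Lambda_{\rm obl}=\Lambda=\kappa$.*

This follows from Lemma 2.1 and Theorems 3.1, 4.1, and 5.1 below. In §6 we show that the hypothesis of (c) cannot be weakened to regularity.

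The closest earlier results are those of [5]. Their Theorem 3.1, combined with the Borel–Cantelli lemma, gives the almost sure order $n^{2/3}\sqrt{\ln n}$. Their Theorem 4.1 has the confidence dependence $(\ln(1/\delta))^{1/3}$ when there is a revealing action and $n$ and $\delta$ are known. An iterated logarithm appears in the same authors' sufficient condition on the query budget for Hannan consistency [4]. Later work [2, 9, 10] treats the minimax regret at a fixed horizon, and Lattimore [8] characterizes its exponent in greater generality. We know of no earlier almost sure lower bound beyond the order $n^{2/3}$, and of no sharp almost sure constant, for these games.

Several of our tools are borrowed. We use the regret matching of Hart and Mas-Colell [7], variance bonuses as in Auer et al. [1], a minimax choice of exploration and estimates as in [10], and the projected gradient method of Zinkevich [12]. Changes of measure at the iterated-logarithm scale are classical in sequential analysis; see Farrell [6]. The sharp constant comes from two further ingredients. One is a bonus built from a variant of Brier's score [3] and gradually withdrawn. The other is an averaging of the exploration cost over time scales.

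**Example 2.1 (Label-efficient prediction).** In the game of §1 the two guesses tie only at the uniform $\nu$, where a query has gap $1/2$. Thus $\Gamma(q,\nu)^2=q_1q_2/2$, so that $\Gamma^2=1/8$ and $\Lambda=(243/128)^{1/3}$.

**Example 2.2 (Dynamic pricing).** Consider the pricing game of [5] with $N$ prices and penalty $c_0$ for a lost sale. Price $a$ shows $B_a(y)=\mathbb 1_{y\ge a}$, and

$$\ell(i,\cdot)=c_0(1-B_i)+\frac1N\sum_{a>i}B_a.$$

Build an estimator from the functions $B_a-\frac12$, assigning the leftover constants to an action in the support of $q$. Actions in the support have zero gap. For any other $a$,

$$\sum_iq_if_{i,a}^2=\frac{q_{<a}(1-q_{<a})}{4N^2}\le\frac1{16N^2},\qquad q_{<a}=\sum_{i<a}q_i .$$

If $q_{<a}>0$, a lower price is optimal, so $\Delta_a(\nu)\le c_0$. Hence $\Gamma\le\sqrt{c_0}/4$, and Theorem 3.1 gives $\Lambda_{\rm int}\le(243c_0/128)^{1/3}$ for every fixed number of prices.

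**Lemma 2.1.** *In a hard game, $0<\Gamma_\circ\le\Gamma<\infty$, and $\Gamma_\circ=\Gamma$ if the game is regular. A game with no triple ties is regular.*

*Proof.* Finiteness follows from (2). Let $i,j$ witness hardness, let $q$ be uniform on $\{i,j\}$, and take $\nu$ in the relative interior of the intersection of their cells.

This $\nu$ has full support. Otherwise $\ell(i,\cdot)-\ell(j,\cdot)$ would vanish on a facet of the simplex and hence have constant sign, which is impossible for distinct $i,j\in P$. Also, any action optimal at $\nu$ is optimal on the whole intersection. If $\Gamma(q,\nu)=0$, then $\ell(j,\cdot)-\ell(i,\cdot)$ is a limit of sums of functions visible to such actions. These sums form a closed subspace, which contradicts hardness.

For fixed $q$, the gaps are linear on the convex set $\{\nu:\operatorname{supp}q\subseteq S(\nu)\}$. So $\Gamma(q,\cdot)$ is concave and nonnegative there. In a regular game this set, if nonempty, contains a point of full support. Mixing with that point gives $\Gamma_\circ=\Gamma$.

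Finally, each cell of $P$ contains points of full support, so it remains to treat $S(\nu)=\{i,j\}$. In a small convex neighborhood of $\nu$, no other action of $P$ is optimal. This neighborhood contains full-support points of both cells, and $i$ and $j$ tie somewhere on the segment joining them. □

## 3. A general upper bound on the regret.

**Theorem 3.1.** *In every globally observable game, $\Lambda_{\rm int}\le\frac32(3\Gamma)^{2/3}=2^{1/3}\kappa$.*

The forecasters of this section and the next share one template. Let $\mathcal C$ be either all maps into $P$ or the constant ones. Write $\Phi p$ for the law of $\Phi(I)$ when $I\sim p$. For a distribution $Q$ on $\mathcal C$, write $Qp=\sum_\Phi Q_\Phi\,\Phi p$.

Fix a constant $K$. A *move* for $Q$ at scale $\varepsilon$ consists of a distribution $p$ with all $p_a\ge\varepsilon/K$, and of functions $f_{\Phi,a}$ visible to $a$ and bounded by $K$, such that

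$$\sum_af_{\Phi,a}=\ell(Qp,\cdot)-\ell(\Phi p,\cdot),\qquad\sum_\Phi Q_\Phi f_{\Phi,a}=0.$$

Its normalized cost and second moments are

$$c(y)=\frac{\ell(p,y)-\ell(Qp,y)}{\varepsilon},\qquad\sigma_\Phi(y)=\varepsilon\sum_a\frac{f_{\Phi,a}(y)^2}{p_a}\le NK^3.$$

We write $c(\nu)$ and $\sigma_\Phi(\nu)$ for their averages under $\nu$. The moves form a compact convex set, on which $c(y)$ and $\sigma_\Phi(y)$ are continuous and convex.

> **Parameters:** $\mathcal C$, $K$, a first round $t_0$, and rules for choosing moves and bonuses.
>
> **Initialization:** play arbitrarily before $t_0$, and set $F_{t_0-1}=0\in\mathbb R^{\mathcal C}$.
>
> For $t\ge t_0$:
>
> (1) let $Q_t$ be proportional to the positive part of $F_{t-1}$ (uniform if that is zero);
>
> (2) choose a move $(p_t,f)$ for $Q_t$ at scale $\varepsilon_t$, and draw $I_t$ from $p_t$;
>
> (3) compute $z_{\Phi,t}=f_{\Phi,I_t}(y_t)/p_{I_t,t}$ and a bonus vector $b_t$;
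>
> (4) set $F_{\Phi,t}=F_{\Phi,t-1}+z_{\Phi,t}+b_{\Phi,t}-\langle Q_t,b_t\rangle$.

FIGURE 1. Regret matching with bonuses.

In §§3–4, sums over $t$ run from $t_0$ to $n$. We write $c_t$ and $\sigma_{\Phi,t}$ for the values at $y_t$ of the move used in round $t$, and $\mathbb E_t$ for the expectation given $I_1,\dots,I_{t-1}$.

The variables $\varepsilon_tz_{\Phi,t}^2-\sigma_{\Phi,t}$ are martingale differences with conditional variance $O(1/\varepsilon_t)=O(t^{1/3})$. So, for bounded predictable weights $\omega_t$, the series $\sum_t\omega_t(\varepsilon_tz_{\Phi,t}^2-\sigma_{\Phi,t})/t$ converges almost surely. By Kronecker's lemma, almost surely,

$$\sum_t\omega_t\varepsilon_t\big(\varepsilon_tz_{\Phi,t}^2-\sigma_{\Phi,t}\big)=o(r_n),\qquad\sum_t\Big(z_{\Phi,t}^2-\frac{\sigma_{\Phi,t}}{\varepsilon_t}\Big)=o(n/\varepsilon_n).\tag{3}$$

**Lemma 3.1.** *If the bonuses are uniformly bounded, then for every $\beta>0$, every $\Phi\in\mathcal C$, and every opponent, almost surely,*

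$$R_n(\Phi)\le\sum_t\Big(\varepsilon_tc_t+\langle Q_t,b_t\rangle-b_{\Phi,t}+\beta\varepsilon_n^2\frac{\sigma_{\Phi,t}}{\varepsilon_t}\Big)+\frac{r_n}{2\beta}+o(r_n).$$

*Proof.* The increment $F_t-F_{t-1}$ is orthogonal to $(F_{t-1})_+$. Therefore

$$\|(F_t)_+\|^2\le\|(F_{t-1})_+\|^2+\|F_t-F_{t-1}\|^2.$$

By (3), $\|(F_n)_+\|^2=O(n/\varepsilon_n)=O(r_n^2/\lambda_n)$. Thus

$$\sum_tz_{\Phi,t}\le\sum_t\big(\langle Q_t,b_t\rangle-b_{\Phi,t}\big)+o(r_n).$$

Next, $Y_t=\ell(I_t,y_t)-\ell(\Phi(I_t),y_t)-z_{\Phi,t}-\varepsilon_tc_t$ is a martingale difference. It satisfies $|Y_t|=O(1/\varepsilon_t)$ and

$$\mathbb E_tY_t^2\le\Big(1+\sqrt{\sigma_{\Phi,t}/\varepsilon_t}\Big)^2\le\frac{\sigma_{\Phi,t}+O(\sqrt{\varepsilon_t})}{\varepsilon_t}.$$

Lemma A.1 in the appendix now gives the claim. □

To construct moves, call a *design* for $q$ a pair $(w,f)$, where $w\in(0,\infty)^N$ and $f$ is an estimator for $q$. At a distribution $\nu$, put

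$$\mathrm{cost}=\sum_aw_a\big(\ell(a,\nu)-\ell(q,\nu)\big),\qquad\mathrm{var}_i=\sum_a\frac{\mathbb E_\nu f_{i,a}^2}{w_a}.$$

If $q$ is not supported in $S(\nu)$, then all $\mathrm{var}_i$ can be made arbitrarily small at negative cost. Indeed, first take all $w_a$ large, and then increase the weight of an optimal action. Only pairs with $\operatorname{supp}q\subseteq S(\nu)$ will therefore need attention.

**Lemma 3.2.** *Fix finitely many strict inequalities between continuous functions of $(q,\mathrm{cost},\mathrm{var})$. Suppose that for every pair $(q,\nu)$ some design satisfies them. Then there is a $K$ such that the following holds for all small $\varepsilon$ and all $Q$ and $\nu$.*

*Let $a^*$ be optimal at $\nu$, and let $q$ be the law of $\Phi(a^*)$ under $Q$. There are a design for $q$ satisfying the inequalities at $\nu$ and a move for $Q$ at scale $\varepsilon$ with*

$$c(\nu)\le\mathrm{cost},\qquad\sigma_\Phi(\nu)\le\mathrm{var}_{\Phi(a^*)}+K\varepsilon\quad(\Phi\in\mathcal C).$$

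*Proof.* A design that works at $(q,\nu)$ also works nearby, after the recentering (2). By compactness, we may take $w_a$, $1/w_a$, and $f$ bounded uniformly in $(q,\nu)$.

Let $|w|=\sum_aw_a$, let $\mathbf 1_{a^*}$ be the point mass at $a^*$, and suppose $2\varepsilon|w|\le1$. Set

$$p=(1-\varepsilon|w|)\mathbf 1_{a^*}+\varepsilon w,\qquad f_{\Phi,a}=\sum_i(\Phi p-Qp)_i\,f_{i,a}.$$

This is a move for a suitable $K$. We have $f_{\Phi,a}=f_{\Phi(a^*),a}+O(\varepsilon)$ and $p_a\ge\varepsilon w_a$, which gives the bound on $\sigma_\Phi$. With $\Delta_q=\ell(q,\nu)-\ell(a^*,\nu)\ge0$,

$$\varepsilon c(\nu)\le\varepsilon\sum_aw_a\Delta_a(\nu)-(1-\varepsilon|w|)\Delta_q\le\varepsilon\sum_aw_a\big(\Delta_a(\nu)-\Delta_q\big)=\varepsilon\,\mathrm{cost}.\qquad\square$$

*Proof of Theorem 3.1.* Let $\mathcal C$ consist of all maps into $P$, and fix $\beta,\delta>0$. If $\operatorname{supp}q\subseteq S(\nu)$, the infimum of $\mathrm{cost}+\beta\langle q,\mathrm{var}\rangle$ over designs is $2\sqrt\beta\,\Gamma(q,\nu)$. So at every pair $(q,\nu)$ some design makes this quantity smaller than $2\sqrt\beta\,\Gamma+\delta$.

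By Lemma 3.2 and the minimax theorem, for all small $\varepsilon$ and every $Q$ there is a move with

$$c(y)+\beta\langle Q,\sigma(y)\rangle\le2\sqrt\beta\,\Gamma+2\delta\qquad\text{for all }y.$$

Use these moves, with the bounded bonuses $b_{\Phi,t}=\beta\varepsilon_t^2z_{\Phi,t}^2$. By (3), replacing $b_{\Phi,t}$ by $\beta\varepsilon_t\sigma_{\Phi,t}$ in Lemma 3.1 changes the bound by $o(r_n)$. Since $\varepsilon_n\le\varepsilon_t$, (1) yields

$$\limsup\frac{R_n(\Phi)}{r_n}\le3\sqrt\beta\,\Gamma+3\delta+\frac1{2\beta}.$$

The infimum over $\beta$ and $\delta$ is $\frac32(3\Gamma)^{2/3}$. □

## 4. A sharp upper bound without triple ties.

The previous proof loses where it replaces $\varepsilon_n$ by $\varepsilon_t$. Old estimation noise matters less and less, so old bonuses should be withdrawn. To control the effect of withdrawing them, we make the bonuses a proper scoring rule of the weights.

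**Theorem 4.1.** *In a hard game with no triple ties, $\Lambda\le\kappa$.*

*Proof.* Let $\mathcal C$ be the constant maps, identified with $P$, and write $q_t$ for $Q_t$. Fix $\delta>0$ and put

$$x=\frac{2\kappa}9,\qquad\beta=\frac3{2\kappa},\qquad\text{so that}\qquad\beta\Gamma^2=2x^2.$$

With $\bar q=\max\{\frac12,\max_iq_i\}$, define the continuous functions

$$u_i(q)=\begin{cases}8x(1-\bar q)^2&\text{if }q_i>1/2,\\ 8x\,\bar q^{\,2}&\text{otherwise.}\end{cases}$$

If $q$ has support $\{i,j\}$, then $u_i(q)=8xq_j^2$.

**Lemma 4.1.** *For all $q$ and $q'$, we have $\langle q,u(q)\rangle\le2x$ and $\langle q,u(q)\rangle\le\langle q,u(q')\rangle$.*

*Proof.* Direct computation gives $\langle q,u(q)\rangle=8x\bar q(1-\bar q)\le2x$. If $\bar q'=1/2$, then $u(q')\equiv2x$. Otherwise some $j$ has $q'_j>1/2$, and

$$\langle q,u(q')\rangle=8x\big(q_j(1-q_j)+(q'_j-q_j)^2\big).$$

This is at least $8x\bar q(1-\bar q)$ if $q_j>1/2$, and at least $2x$ if $q_j\le1/2$. □

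**Lemma 4.2.** *There are a constant $K$ and bounded functions $e_i(q)\ge0$ with $\langle q,e(q)\rangle\le\delta$ such that, for all small $\varepsilon$ and all $q$ and $\nu$, some move for $q$ satisfies*

$$c(\nu)\le x+\delta,\qquad\beta\sigma_i(\nu)\le u_i(q)+e_i(q)\quad(i\in P).$$

*Proof.* We first find, at each pair $(q,\nu)$, a design with

$$\mathrm{cost}<x+\delta,\qquad q_i\big(\beta\,\mathrm{var}_i-u_i(q)\big)<\frac{\delta}{2N}\quad(i\in P).\tag{4}$$

We may assume that $\operatorname{supp}q\subseteq S(\nu)$. If $q$ is the point mass at $i$, then $f_{i,a}=0$ for all $a$, and any small $w$ works.

Otherwise the support is a pair $\{i,j\}$. The definition of $\Gamma$, applied to the uniform distribution on this pair, gives a representation $\ell(j,\cdot)-\ell(i,\cdot)=\sum_ag_a$ in which $\sum_a(\Delta_a\mathbb E_\nu g_a^2)^{1/2}$ exceeds $2\Gamma$ by as little as we wish. For small $\eta>0$, take $w_a$ proportional to $\big((\mathbb E_\nu g_a^2+\eta)/(\Delta_a+\eta)\big)^{1/2}$, normalized by $\sum_aw_a(\Delta_a+\eta)=x$. Then $\mathrm{cost}\le x$, and $\sum_a\mathbb E_\nu g_a^2/w_a$ exceeds $4\Gamma^2/x=8x/\beta$ by as little as we wish. Set $f_{i,a}=q_jg_a$ and $f_{j,a}=-q_ig_a$, and complete the estimator arbitrarily. This gives (4).

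Lemma 3.2 now yields moves with $c(\nu)\le x+\delta$ and $q_i(\beta\sigma_i(\nu)-u_i(q))\le\delta/N$. Take $e_i(q)=\min\{\beta NK^3,\ \delta/(Nq_i)\}$. □

The forecaster does not know $\nu$, so he enforces these constraints on average, by means of multipliers. Let $\mathcal D=\{\alpha\in\mathbb R_+^P:\sum_i\alpha_i\le1\}$. Given $q_t$ and $\alpha_t\in\mathcal D$, Lemma 4.2 and the minimax theorem provide a move such that, whatever $y_t$ is,

$$c_t+\langle\alpha_t,G_t\rangle\le x+\delta,\qquad\text{where }G_{i,t}=\beta\sigma_{i,t}-u_i(q_t)-e_i(q_t).\tag{5}$$

He uses this move. Let $\hat G_{i,t}$ be $G_{i,t}$ with the observed quantity $\varepsilon_tz_{i,t}^2$ in place of $\sigma_{i,t}$. Starting from $\alpha_{t_0}=0$, he lets $\alpha_{t+1}$ be the Euclidean projection of $\alpha_t+t^{-1/3}\varepsilon_t\hat G_t$ onto $\mathcal D$. His bonuses are

$$b_t=U_t-U_{t-1}+\varepsilon_te(q_t),\qquad U_t=\varepsilon_t^2\sum_{s=t_0}^t\frac{u(q_s)}{\varepsilon_s}.$$

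We first bound their cost. We have

$$U_t-U_{t-1}=\varepsilon_tu(q_t)-(\varepsilon_{t-1}^2-\varepsilon_t^2)\sum_{s=t_0}^{t-1}\frac{u(q_s)}{\varepsilon_s}.$$

Since $\varepsilon_{t-1}^2-\varepsilon_t^2\sim2\varepsilon_t^2/(3t)$, the subtracted coefficients add up to $(\frac12+o(1))\varepsilon_t$ by (1). In particular, the bonuses are bounded. Lemma 4.1 gives

$$\langle q_t,U_t-U_{t-1}\rangle\le\big(\tfrac12+o(1)\big)\varepsilon_t\langle q_t,u(q_t)\rangle\le(x+o(1))\varepsilon_t,$$

and hence

$$\sum_t\langle q_t,b_t\rangle\le\tfrac32(x+\delta)r_n+o(r_n).\tag{6}$$

Now fix $i\in P$ and $n$, and let $\alpha_t^*=(\varepsilon_n/\varepsilon_t)^2\mathbf 1_i\in\mathcal D$. Then

$$\sum_t\beta\varepsilon_n^2\frac{\sigma_{i,t}}{\varepsilon_t}=\sum_t\varepsilon_t\langle\alpha_t^*,G_t\rangle+U_{i,n}+\sum_t\frac{\varepsilon_n^2}{\varepsilon_t}e_i(q_t)\le\sum_t\varepsilon_t\langle\alpha_t^*,G_t\rangle+\sum_tb_{i,t}.\tag{7}$$

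Since projection does not increase distances,

$$2\varepsilon_t\langle\alpha_t^*-\alpha_t,\hat G_t\rangle\le t^{1/3}\big(\|\alpha_t-\alpha_t^*\|^2-\|\alpha_{t+1}-\alpha_t^*\|^2\big)+t^{-1/3}\varepsilon_t^2\|\hat G_t\|^2.$$

The path $(\alpha_t^*)$ has length at most 1, so summation by parts bounds the sum of the first terms by $O(n^{1/3})$. Also, $\varepsilon_t\|\hat G_t\|$ is bounded, and $\sum_t\varepsilon_t\|\hat G_t\|=O(r_n)$ by (3). So the second terms sum to $o(r_n)$. By the two parts of (3), we may replace $\hat G_t$ by $G_t$ at a price $o(r_n)$. Therefore, almost surely,

$$\sum_t\varepsilon_t\langle\alpha_t^*,G_t\rangle\le\sum_t\varepsilon_t\langle\alpha_t,G_t\rangle+o(r_n).\tag{8}$$

Substituting (7), (8), (5), and (6) into Lemma 3.1 gives

$$\limsup\frac{R_n}{r_n}\le3(x+\delta)+\frac1{2\beta}=\kappa+3\delta.\qquad\square$$

## 5. A lower bound on the regret.

**Theorem 5.1.** *Consider a hard game, and let $L<3(3\Gamma_\circ/4)^{2/3}$. There is a random outcome sequence, drawn independently of the play, against which every forecaster has $\limsup R_n/r_n\ge L$ almost surely.*

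By Fubini's theorem, each forecaster then fails almost surely on some fixed sequence. Hence $\Lambda_{\rm obl}\ge3(3\Gamma_\circ/4)^{2/3}$.

The proof uses three lemmas. Call the rounds $(k-1)!<t\le k!$ *epoch $k$*, and write $m=k!$. Unless stated otherwise, sums over $t$ are restricted to this epoch and limits are taken as $k\to\infty$. Let

$$\chi_a(\nu',\nu)=\sum_E\frac{(\nu'(E)-\nu(E))^2}{\nu(E)},$$

where $E$ ranges over the level sets of $h(a,\cdot)$ with $\nu(E)>0$.

**Lemma 5.1.** *Fix $\delta,s_0\in(0,1)$, a number $L$, a finite set $\mathcal A$, and actions $i_\alpha$ for $\alpha\in\mathcal A$. Suppose that in each late epoch there are distributions $\nu_t$ and $\nu_t^\alpha$ with the following properties.*

(i) *Uniformly in $t$, $\alpha$, and $y$, we have $|\nu_t^\alpha(y)-\nu_t(y)|\le O(\varepsilon_m)\,\nu_t(y)$ and $\Delta_{i_\alpha}(\nu_t)=O(\varepsilon_m)$.*

(ii) *For every sequence of actions $(I_t)$ there are $\alpha\in\mathcal A$ and a round $\tau\in[s_0m/2,m]$ with*

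$$\frac12\sum_{t\le\tau}\chi_{I_t}(\nu_t^\alpha,\nu_t)\le(1-\delta)\lambda_m,\qquad\sum_{t\le\tau}\big(\ell(I_t,\nu_t^\alpha)-\ell(i_\alpha,\nu_t^\alpha)\big)\ge Lr_\tau.\tag{9}$$

*Draw $\alpha_k$ independently and uniformly from $\mathcal A$, and then draw the outcomes of epoch $k$ independently with laws $\nu_t^{\alpha_k}$. Then every forecaster has $\limsup R_n/r_n\ge L$ almost surely.*

*Proof.* Condition on everything before epoch $k$. Let $\tau$ be the first round as in (ii), which is a stopping time. Let $\mathcal G_\alpha$ be the event that $\alpha$ is the first element of $\mathcal A$, in a fixed order, that works at this round. These events partition the sample space and are determined at time $\tau$.

Let $\mathbb P_0$ and $\mathbb P_\alpha$ be the laws of the actions and signals of the epoch when the outcomes have laws $\nu_t$ and $\nu_t^\alpha$. Up to time $\tau$, the likelihood ratio is $\prod_{t\le\tau}(1+\zeta_t)$, where $1+\zeta_t=\nu_t^\alpha(E_t)/\nu_t(E_t)$ and $E_t$ is the observed level set.

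Under $\mathbb P_0$, given the past and $I_t$, the variable $\zeta_t$ has mean zero and variance $\chi_t=\chi_{I_t}(\nu_t^\alpha,\nu_t)$. Moreover, $\zeta_t=o(1)$ uniformly. So $\ln(1+\zeta_t)$ has conditional mean at least $-(\frac12+o(1))\chi_t$ and conditional variance at most $2\chi_t$.

Stop the martingale part of the log-likelihood ratio at $\tau$, or just before $\sum\chi_t$ exceeds $2\lambda_m$ if that comes first. Its variance is then at most $4\lambda_m$, and on $\mathcal G_\alpha$ it is stopped at $\tau$. By Chebyshev's inequality, the likelihood ratio is at least $e^{-(1-\delta/2)\lambda_m}$ on $\mathcal G_\alpha$, outside an event of $\mathbb P_0$-probability $O(1/\lambda_m)$.

Call the epoch *successful* if $\mathcal G_{\alpha_k}$ occurs. Since $\lambda_m\sim\ln k$, the conditional probability of success is

$$\frac1{|\mathcal A|}\sum_\alpha\mathbb P_\alpha(\mathcal G_\alpha)\ge\frac{1-o(1)}{|\mathcal A|}\,e^{-(1-\delta/2)\lambda_m}\ge\frac1k$$

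for large $k$, uniformly in the past. By the conditional Borel–Cantelli lemma, infinitely many epochs are successful almost surely.

It remains to pass to the actual regret. Replace each outcome in the first $n$ rounds by the law from which it was drawn. By the Hoeffding–Azuma inequality and the Borel–Cantelli lemma, this changes the regret against each action by $O(\sqrt{n\ln n})$ almost surely. After the replacement, (i) shows that the epochs before $k$ contribute at least $-O(\sum_{j<k}r_{j!})=-o(r_m)$ to the regret against $i_{\alpha_k}$. So (9) gives $R_\tau\ge(L-o(1))r_\tau$ along the successful epochs. □

**Lemma 5.2.** *Let $\nu$ have full support, and let $q$ have support $S\subseteq S(\nu)$. There are vectors $d_i\in\mathbb R^M$, $i\in S$, each with coordinate sum zero, such that*

$$\sum_iq_id_i=0,\qquad-\sum_iq_i\ell(i,d_i)\ge\Gamma(q,\nu),\qquad\sum_iq_i\chi_a(\nu+d_i,\nu)\le\Delta_a(\nu)\ \text{ for all }a.$$

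*Proof.* Let $\mathcal H\subset L^2(q\otimes\nu)$ be the space of functions $v(i,y)$ with mean zero in each variable separately. Let $\mathcal H_a$ consist of those for which every $v(i,\cdot)$ is visible to $a$. On $\sum_a\mathcal H_a$ define the seminorm

$$\|v\|_*=\inf\Big\{\sum_a\sqrt{\Delta_a(\nu)}\,\|v_a\|:\ v=\sum_av_a,\ v_a\in\mathcal H_a\Big\}.$$

The function $v_0(i,y)=\ell(q,y)-\ell(i,y)$ lies in this space, as one sees by centering an estimator under $\nu$. Every decomposition of $v_0$ extends to an estimator, so $\|v_0\|_*\ge\Gamma(q,\nu)$.

By the Hahn–Banach theorem, some $z\in\mathcal H$ satisfies $\langle z,v_0\rangle=\|v_0\|_*$ and $\langle z,v\rangle\le\|v\|_*$ on $\sum_a\mathcal H_a$. Its projection on $\mathcal H_a$ therefore has squared norm at most $\Delta_a(\nu)$. This projection is the conditional expectation of $z$ given $i$ and $h(a,y)$. Hence $d_i(y)=\nu(y)z(i,y)$ has all the stated properties. □

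**Lemma 5.3.** *Let $C$ be a nondecreasing, right-continuous step function on $[0,1]$ that vanishes near $0$. Put*

$$\bar C(s)=s^{-2/3}C(s),\qquad\bar A(s)=s^{-4/3}\int_{(0,s]}u^{2/3}\,dC(u).$$

*Then $\int_{s_0}^1(2\bar A(s)-\bar C(s))\,ds/s\le\frac32C(1)$ for every $s_0\in(0,1)$.*

*Proof.* Let $W(s)=\frac43s^{-4/3}\int_0^su^{-1/3}C(u)\,du$. Integration by parts gives $2\bar A-\bar C=\bar C-W$, and this equals $\frac34sW'(s)$ almost everywhere. The integral is thus at most $\frac34W(1)\le\frac32C(1)$. □

*Proof of Theorem 5.1.* Choose $q$ and a full-support $\nu$ such that $\Gamma_1=\Gamma(q,\nu)>0$ and $\kappa_1=3(3\Gamma_1/4)^{2/3}>L$. Take the vectors $d_i$ of Lemma 5.2. Fix a small $\delta>0$, and then $s_0$ with $3\kappa_1/\ln(1/s_0)\le\delta$.

We apply Lemma 5.1 with $\nu_t=\nu$, $\alpha=(i,\theta)$, $i_\alpha=i$, and

$$\nu_t^{(i,\theta)}=\nu+\theta\mu_td_i,\qquad\mu_t=\varepsilon_m(t/m)^{1/3}.$$

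Here $i\in S$, and $\theta$ ranges over a fine finite grid of $[0,\sqrt{2/\delta}\,s_0^{-2/3}]$ containing $0$. Condition (i) is clear.

Given a sequence of actions and $s\in(0,1]$, let $\tau=\lfloor sm\rfloor$, so that $r_\tau\le s^{2/3}r_m$. Define

$$C(s)=\frac1{r_m}\sum_{t\le\tau}\Delta_{I_t}(\nu),\qquad B_i=\frac1{r_m}\sum_{t\le\tau}\mu_t\big(\ell(I_t,d_i)-\ell(i,d_i)\big),$$

$$X_i=\frac1{\lambda_m}\sum_{t\le\tau}\mu_t^2\,\chi_{I_t}(\nu+d_i,\nu).$$

For (9) it suffices to find $s\ge s_0$, $i$, and $\theta$ with

$$\theta^2X_i\le2(1-\delta),\qquad\bar C(s)+s^{-2/3}\theta B_i\ge L.$$

If $C(1)\ge2\kappa_1$, take $s=1$ and $\theta=0$. Otherwise Lemma 5.3 gives $s\in[s_0,1]$ with $2\bar A(s)\le\bar C(s)+\delta$. At this $s$, Lemma 5.2 and (1) give

$$\sum_iq_iB_i\ge\tfrac34\Gamma_1s^{4/3}-o(1),\qquad\sum_iq_iX_i\le s^{4/3}\bar A.$$

Put $X_i'=X_i+\delta s^{4/3}$. By Jensen's inequality, $\sum_iq_i\sqrt{X_i'}\le s^{2/3}\sqrt{\bar A+\delta}$. Hence some $i$ satisfies

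$$\frac{B_i}{\sqrt{X_i'}}\ge\frac{\frac34\Gamma_1s^{2/3}}{\sqrt{\bar A+\delta}}-o(1).$$

Take $\theta=\sqrt{2(1-\delta)/X_i'}$, rounded down to the grid. The $B_i$ are uniformly bounded. So, for a fine enough grid and large $k$,

$$\bar C+s^{-2/3}\theta B_i\ \ge\ 2(\bar A+\delta)+\frac{3\Gamma_1}4\sqrt{\frac{2(1-\delta)}{\bar A+\delta}}-4\delta\ \ge\ (1-\delta)^{1/3}\kappa_1-4\delta.$$

The last step is the arithmetic–geometric mean inequality, with the second term split into halves. For small $\delta$ the right-hand side exceeds $L$, which proves (ii). □

## 6. Games with triple ties.

We now show that $\Lambda$ is not a function of $\Gamma$ alone, so that the interval in Theorem 2.1(b) cannot be reduced to a point.

Add $J$ contexts to the game of §1. An outcome is a pair $(j,y)\in\{1,\dots,J\}\times\{-1,1\}$. Each $\xi\in\{-1,1\}^J$ is an action with loss $(1-\xi_jy)/2$ and no feedback. A query costs 1 and reveals the outcome.

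The game is hard, because the only informative action is never optimal. It is regular, because all the $\xi$ tie at the uniform distribution.

To compute $\Gamma$, let $\pi$ be the $\nu$-mass of the contexts whose label is unbiased. The optimal actions agree on all other contexts of positive mass, and their loss is at least $\pi/2$. Hence

$$\Gamma(q,\nu)^2\le(1-\pi/2)\,\pi/4\le1/8.$$

Equality holds for $\nu$ uniform and $q$ uniform on $\{\xi,-\xi\}$. So $\kappa=(243/128)^{1/3}$ for every $J$.

**Theorem 6.1.** *If $J$ is large enough, this game has $\Lambda_{\rm obl}>\kappa$.*

*Proof.* Divide $(0,1]$ into slots. Slot $j<J$ is $(8^{-j},8^{1-j}]$, and slot $J$ is $(0,8^{1-J}]$. Let $s_0=8^{2-J}$, let $\rho>0$ be small, and keep $\mu_t=\varepsilon_m(t/m)^{1/3}$.

When $t/m$ lies in slot $j$, let $\nu_t$ have context $j$ and label mean $\frac83\rho4^j\mu_t$. The alternative $\alpha=(\xi,\theta)$ has $i_\alpha=\xi$ and adds $\theta\xi_j\mu_t$ to this mean. As before, $\theta$ lies in a fine finite grid containing $0$. Condition (i) of Lemma 5.1 holds.

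Fix a sequence of actions. Let $2r_mC(s)$ be the number of queries in the epoch up to round $sm$. Let $\psi(u)$ be the label predicted in round $\lceil um\rceil$, set to $0$ for queries and outside the epoch. For $s\in(s_0,1]$, consider the probability density $\frac43s^{-4/3}u^{1/3}$ on $[0,s]$. Let $\omega_j$ be the mass of slot $j$ under this density, and let $\psi_j$ be the mean of $\psi$ on that slot (zero if $\omega_j=0$). Put

$$g_j=4^js^{2/3},\qquad D(\xi)=\rho\sum_j\omega_jg_j(\xi_j-\psi_j),\qquad b(\xi)=1-\sum_j\omega_j\psi_j\xi_j.$$

At $\tau=\lfloor sm\rfloor$, the two left-hand sides in (9) equal

$$(1+o(1))\,\theta^2s^{4/3}\bar A\,\lambda_m\qquad\text{and}\qquad s^{2/3}r_m\big(\bar C+D(\xi)+\tfrac38\theta s^{2/3}b(\xi)+o(1)\big).$$

If $C(1)\ge2\kappa$, the choice $s=1$, $\theta=0$, $\xi\equiv1$ satisfies (9) for any $L<2\kappa$. Suppose then that $C(1)<2\kappa$. Take $\theta=s^{-2/3}\sqrt{(1-2\delta)/(\bar A+\delta)}$, rounded down to the grid. The arithmetic–geometric mean inequality gives $2X+\frac38b/\sqrt X\ge\kappa b^{2/3}$ for $X>0$. So, for the best $\xi$, (9) holds at $s$ with $L$ replaced by

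$$\kappa+H(s)-\big(2\bar A(s)-\bar C(s)\big)-O(\delta),\qquad H(s)=\max_\xi\big\{D(\xi)+\kappa\,(b(\xi)^{2/3}-1)\big\},\tag{10}$$

whenever this number is nonnegative.

We bound $H$ from below, with constants that do not depend on $J$. If $s$ lies in slot $l$, then $\omega_j=0$ for $j<l$, while $\omega_j\le16^{1+l-j}$ and $g_j\le4^{1+j-l}$ for $j\ge l$. Thus $\sum_j\omega_jg_j^{3/2}=O(1)$.

Let $Z=\sum_j\omega_j|\psi_j|\le1$. Choosing $\xi_j$ with the sign opposite to that of $\psi_j$ gives $H\ge Z/2-O(\rho)$. So either $H\ge\rho$ or $Z=O(\rho)$. In the second case, Hölder's inequality gives $\sum_j\omega_jg_j|\psi_j|=O(\rho^{1/3})$. Expanding $b^{2/3}$ around 1 and maximizing over $\xi$, we then get

$$H(s)\ge\sum_j\omega_j\big|\rho g_j-\tfrac23\kappa\psi_j\big|-O(\rho^{4/3}).$$

Keep only the term $j=l+1$, for which $\omega_j\ge15/256$. In both cases,

$$H(s)\ge\rho\min\Big\{1,\ \frac{15}{256}\Big|g_{l+1}-\frac{2\kappa\psi_{l+1}}{3\rho}\Big|\Big\}-O(\rho^{4/3}).$$

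As $s$ runs through slot $l$, the number $\psi_{l+1}$ stays fixed, because slot $l+1$ is already over. Meanwhile $g_{l+1}$ runs through $(4,16]$. Hence the average of $H$ over slot $l$ with respect to $ds/s$ is at least $2c_1\rho-O(\rho^{4/3})$, for an absolute constant $c_1>0$. Fix $\rho$ so small that this is at least $c_1\rho$ and that $c_1\rho<\kappa$.

Now average (10) over $(s_0,1]$. By Lemma 5.3, the average is at least

$$\kappa+c_1\rho-\frac{3\kappa}{(J-2)\ln8}-O(\delta).$$

For large $J$ and then small $\delta$, this exceeds $L=\kappa+c_1\rho/2$. So (9) holds at some $s$, and Lemma 5.1 completes the proof. □

**Remark 6.1.** We have not found a formula for $\Lambda$ in games with triple ties, nor one for $\Lambda_{\rm int}$. For regular hard games, Theorem 2.1(b) locates both within a factor $2^{1/3}$.

## Appendix A. A martingale bound.

The next lemma is a linearized form of the upper half of the martingale law of the iterated logarithm (Stout [11]). We include its short proof.

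**Lemma A.1.** *Let $Y_t$ be martingale differences with $|Y_t|\le K/\varepsilon_t$ and $\mathbb E_tY_t^2\le v_t/\varepsilon_t$, where $v_t\in[0,K]$ is predictable. Then, for every $\beta>0$, almost surely,*

$$\sum_{t\le n}Y_t\le\beta\varepsilon_n^2\sum_{t\le n}\frac{v_t}{\varepsilon_t}+\frac{r_n}{2\beta}+o(r_n).$$

*Proof.* Fix $\rho>1$, and let $n_k=\lceil\rho^k\rceil$ and $\eta=2\beta\varepsilon_{n_k}^2$. For $t\le n_k$ we have $\eta|Y_t|\le2\beta K\varepsilon_{n_k}\to0$. Since $e^x\le1+x+\rho x^2/2$ near $0$, the process

$$\exp\Big(\eta\sum_{t\le n}Y_t-\frac{\rho\eta^2}2\sum_{t\le n}\frac{v_t}{\varepsilon_t}\Big),\qquad n\le n_k,$$

is a supermartingale for large $k$. By the maximal inequality, it exceeds $\exp(\rho\lambda_{n_k})$ with probability $O(k^{-\rho})$, which is summable. So, almost surely, for all large $k$ and $n_{k-1}<n\le n_k$,

$$\sum_{t\le n}Y_t\le\rho\beta\varepsilon_n^2\sum_{t\le n}\frac{v_t}{\varepsilon_t}+\frac{\rho\,r_{n_k}}{2\beta}.$$

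Here $\varepsilon_n^2\sum_tv_t/\varepsilon_t=O(r_n)$ by (1), and $r_{n_k}\le(\rho^{2/3}+o(1))r_n$. Let $\rho$ decrease to 1 along a sequence. □
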